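# Minimax Equilibrium Tracking for EM-Compressible Online Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely an online estimator can follow a batch estimator defined by a score equation $F(\vartheta,S_t)=0$, where $S_t\in\mathbb R^n$ is a running mean. Li and Song (2026) obtained the localized lag $O(T^{-\nu(m+1)})$ from exact order-$m$ jets of the solution and one corrector of order $\nu$. We consider strongly monotone $C^{m+1}$ scores. After each observation the tracker makes one call that returns the score derivatives of order below $\nu\le m+1$, and between observations it makes boundedly many calls. Under moment and density conditions on the data, we prove that the **minimax $L^2$ lag** is of order
$$
h_T^{\,\nu(m+1)+(m+1-\nu)},\qquad 
h_T\asymp\begin{cases}T^{-3/2},&n=1,\\ (T\sqrt{\log T})^{-1},&n=2,\\ T^{-1},&n\ge3.\end{cases}
$$
The tracker attaining this rate replaces the exact jets by one score evaluation per observation. It needs neither a horizon nor a restart, and it has bounded memory when $n\ge3$. The matching lower bound covers all randomized trackers, even those given exact jets. Both bounds extend to any number of correction calls up to the parameter dimension.

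## 1 Introduction

When a likelihood depends on the data through a running mean $S_t$, the batch estimator at time $t$ is the solution $r(S_t)$ of a score equation,
$$
F(r(S_t),S_t)=0 .
$$
An online method has only a few evaluations of $F$ before the next observation changes the equation. Li and Song [1] analyze such methods through the decomposition
$$
\vartheta_T=r(S_T)+e_T ,
$$
in which the lag $e_T$ is the whole price of working online. Their tracker extrapolates with the exact derivatives $Dr,\dots,D^mr$ at $S_{t-1}$ and then applies a corrector of local order $\nu$. Its lag is $O(T^{-\nu(m+1)})$ on a localization event [1, Corollary 1 and Theorems V.3–V.4]. A transfer theorem then passes the batch limit law and risk constant to $\vartheta_T$.

This rate is in general not optimal, for two separate reasons.

First, a predictor that models the score, and not only its zero, also carries information about the derivatives that the corrector does not evaluate. Correcting the residual of such a model raises the exponent by $m+1-\nu$.

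Second, at scale $1/T$ the statistic moves like a random walk. In dimensions one and two the walk is recurrent, so models built long ago remain useful. Suitably placed, they surround $S_T$ more closely than the latest step does.

We show that these two effects account for the entire gap. With one correction call per observation, the rates are as follows.

| Correction call | Li and Song [1] | Minimax, $n\ge3$ | Minimax, $n=2$ | Minimax, $n=1$ |
|---|---|---|---|---|
| score ($\nu=1$) | $T^{-(m+1)}$ | $T^{-(2m+1)}$ | $(T\sqrt{\log T})^{-(2m+1)}$ | $T^{-3(2m+1)/2}$ |
| score and Hessian ($\nu=2$) | $T^{-(2m+2)}$ | $T^{-(3m+1)}$ | $(T\sqrt{\log T})^{-(3m+1)}$ | $T^{-3(3m+1)/2}$ |

**Contributions.**

1. **A larger exponent without jets.** With $N$ correction calls, a bounded-memory tracker has lag $O(T^{-\kappa})$, where $\kappa=1+m(1+\nu+\dots+\nu^N)$ (Theorem 1). For $\nu=1$ it evaluates no derivative of the score.
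2. **A gain from recurrence.** For $n\le2$, randomly placed models replace $T^{-1}$ by $h_T$ (Theorem 2).
3. **A matching lower bound.** If $N$ is at most the parameter dimension, no tracker improves on $h_T^\kappa$ (Theorem 3).
4. **Sharper transfer.** Finite variance suffices for the batch limit law and risk constant to transfer. With more moments, the online and batch risks agree to order $T^{-1/2}h_T^\kappa$ (Corollary 2).

**Scope.** As in [1], we work in a region where the equilibrium is unique and well conditioned. Our tracker is given this region and may start anywhere in it. We assume smoothness of $F$, whereas the abstract tracking bound of [1] assumes smoothness of $r$ together with exact access to its derivatives. Dimensions are fixed and arithmetic is exact.

## 2 Setup

### 2.1 Statistic-indexed scores

Let $X_t=s(Y_t)\in\mathbb R^n$ be the compressed statistic of the $t$-th observation, and let $S_t=t^{-1}\sum_{u\le t}X_u$. EM-compressibility in the sense of [1] means that the score can be evaluated from the parameter and this statistic.

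Fix compact convex sets $\Theta\subset\mathbb R^d$ and $\mathcal S\subset\mathbb R^n$ with nonempty interiors. Let $\mathcal D$ be the open $\rho$-neighborhood of $\Theta\times\mathcal S$, where $0<\rho\le1$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, $\|\cdot\|_p$ for $L^p$ norms, and $\Pi$ for Euclidean projection.

**Definition 1 (Score class).** Fix an integer $m\ge1$ and $0<\mu<L$. The class $\mathcal F_m$ consists of the maps $F\in C^{m+1}(\mathcal D;\mathbb R^d)$ that satisfy, on $\mathcal D$,
$$
\|D^aF\|\le L\quad(1\le a\le m+1),\qquad \langle D_\vartheta F\,u,u\rangle\ge\mu|u|^2\quad(u\in\mathbb R^d),
$$
and for which $F(\cdot,S)$ has a zero $r(S)\in\Theta$ for every $S\in\mathcal S$.

The zero is unique. The map $r$ is $(L/\mu)$-Lipschitz, because
$$
\mu|r(S)-r(S')|\le|F(r(S'),S)|\le L|S-S'|.
$$
Put
$$
\bar S_t:=\Pi_{\mathcal S}S_t,\qquad e_t:=\vartheta_t-r(\bar S_t).
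$$
This is the lag of [1] whenever $S_t\in\mathcal S$. The projection defines the target on the remaining event, so our bounds need no stopping.

### 2.2 Trackers and rates

**Definition 2 (Tracker).** Fix integers $N,B\ge0$ and $1\le\nu\le m+1$. An $(N,\nu,B)$-tracker is a possibly randomized algorithm that accesses $F$ only through calls. At step $t$ it does the following, in order.

1. It receives $X_t$.
2. It makes at most $N$ adaptive *correction calls*. Each returns $D^aF(z)$, $0\le a\le\nu-1$, at a chosen $z\in\mathcal D$.
3. It reports $\vartheta_t$.
4. It makes at most $B$ adaptive *preparation calls*. Each returns the derivatives of orders $0$ through $m+1$, either of $F$ at a chosen point of $\mathcal D$ or of $r$ at a chosen point of $\mathcal S$.

Gradient, Newton and Halley steps each use one correction call, with $\nu=1,2,3$ respectively. Algorithm 1 of [1] is a $(1,2,1)$-tracker. Preparation calls are made this strong only to strengthen the lower bound. **Our algorithm takes $B=1$ and uses only the value of $F$ from each preparation call.**

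Define
$$
\omega:=\sum_{i=0}^N\nu^i,\qquad \kappa=\kappa_{N,\nu}:=1+m\omega,\qquad 
\Gamma_n(T):=\sum_{l=1}^Tl^{-n/2},\qquad h_T:=\frac1{T\,\Gamma_n(T)^{1/n}} .
$$
The sum $\Gamma_n(T)$ has order $\sqrt T$, $\log T$ or $1$ according as $n=1$, $n=2$ or $n\ge3$. Also $h_T\le1/T$, and $h_t\le4h_T$ for $T/2\le t\le T$.

### 2.3 Assumptions on the data

**Assumption 1 (Increment moments).** For some $p\ge2$, $\|S_t-S_{t-1}\|_p\le C_\Delta/t$ for all $t\ge2$.

**Assumption 2 (Independent sampling).** The $X_t$ are i.i.d., with mean $S_*\in\operatorname{int}\mathcal S$ and finite nonsingular covariance $\Xi_*$.

**Assumption 3 (Density).** For some $t$, the law of $S_t$ has a Lebesgue density.

Assumption 1 is the moment condition of [1] and does not require independence. Under Assumption 2 it holds with $C_\Delta=2\|X_1\|_p$ whenever this norm is finite.

Constants $C$ may depend on the fixed objects above and on the law of the data. They never depend on $T$, on $F\in\mathcal F_m$, or on the starting point.

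## 3 Method

### 3.1 Local score models

Fix a set $\mathcal Z$ of $\binom{d+n+m}{m}$ points in the open unit ball of $\mathbb R^{d+n}$ on which interpolation by polynomials of degree at most $m$ is uniquely solvable. A scaled copy of $\{\alpha\in\mathbb N_0^{d+n}:\sum_i\alpha_i\le m\}$ will do.

The *model* with center $(x,c)\in\Theta\times\mathcal S$ and width $\sigma\in(0,\rho]$ is $M=(x,c,\sigma,P)$, where $P$ is the polynomial map of degree at most $m$ that agrees with $F$ on $(x,c)+\sigma\mathcal Z$. Its *misfit* at $S\in\mathcal S$ is
$$
\Delta(M,S):=\sigma+|x-r(c)|+|S-c| .
$$
The misfit appears only in the analysis.

### 3.2 Residual corrector

The procedure $\mathrm{Solve}_{N,\nu}(M,S)$ first sets $J=D_\vartheta P(x,c)$, and returns $x$ if $J$ is singular. Otherwise, for a polynomial map $\Phi$, let $\mathrm{Root}(\Phi)$ be the result of $\kappa_{N,\nu}$ iterations of
$$
y\leftarrow\Pi_\Theta\bigl(y-J^{-1}\Phi(y)\bigr),\qquad\text{started at }y=x .
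$$
Computing $\mathrm{Root}(\Phi)$ takes no calls. Write $g=F(\cdot,S)-P(\cdot,S)$ for the residual. The procedure continues as follows.

1. Predict $y_0=\mathrm{Root}(P(\cdot,S))$.
2. For $i=1,\dots,N$, make one call at $(y_{i-1},S)$ and form the Taylor polynomial $g_i$ of $g$ at $y_{i-1}$, of degree $\nu-1$. Set $y_i=\mathrm{Root}(P(\cdot,S)+g_i)$.
3. Return $y_N$.

### 3.3 Placement of the models

Let $K=2|\mathcal Z|+2$, $t_j=jK$ and $\sigma_j=\rho h_{t_j}$. For $n\le2$ we also use displacements $\xi_j$, independent of each other and of the data.

- If $n=1$, then $\sqrt{t_j}\,\xi_j$ is standard Cauchy.
- If $n=2$, then $t_j\xi_j$ has density $\varphi_{t_j}$, where
$$
\varphi_t(w)\ \propto\ (1+|w|)^{-3}+\frac1{\log t}\,(1+|w|)^{-2-1/\log t}.
$$

**Algorithm 1 (Model-based tracker).** Choose any $b_0\in\Theta$.

*Preparation.* Block $j\ge1$ spends the preparation calls of steps $t_j,\dots,t_j+K-1$ as follows.

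1. Set $b_j=\Pi_\Theta\bigl(b_{j-1}-\mu L^{-2}F(b_{j-1},\bar S_{t_j})\bigr)$.
2. Build the *base model* $M_j$ with center $(b_j,\bar S_{t_j})$ and width $\sigma_j$.
3. (Optional, for $n\le2$.) Set $c_j=\Pi_{\mathcal S}(S_{t_j}+\xi_j)$ and $x_j=\mathrm{Solve}_{1,1}(M_j,c_j)$. Build the *scout model* with center $(x_j,c_j)$ and width $\sigma_j$.

*Correction.* At a time $T<4K$, report $b_0$. For $T\ge4K$, let $j_T=\lfloor T/K\rfloor-1$ be the last finished block, and let $\mathcal J_T=\{j\le j_T:t_j\ge T/2\}$. If scouts are used and
$$
\varrho_T:=\min_{j\in\mathcal J_T}|c_j-\bar S_T|\le1/T,
$$
let $M$ be a scout attaining the minimum. Otherwise let $M=M_{j_T}$. Report $\vartheta_T=\mathrm{Solve}_{N,\nu}(M,\bar S_T)$.

Each block uses at most $K$ score values, so this is an $(N,\nu,1)$-tracker. Without scouts it is deterministic, and its memory and arithmetic per step are bounded in $T$.

## 4 Theory

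We state the two upper bounds, then the lower bound, then the consequences for estimation. Proofs are in Appendices I–V.

### 4.1 Tracking with bounded memory

**Theorem 1 (Jet-free tracking).** Under Assumption 1, Algorithm 1 without scouts satisfies, for every $F\in\mathcal F_m$ and every $T$,
$$
|e_T|\le C\min\{1,\Delta_T\}^\kappa\quad\text{for a random variable }\Delta_T\text{ with}\quad\|\Delta_T\|_p\le C/T .
$$
Consequently
$$
e_T=O_{\mathbb P}(T^{-\kappa}),\qquad \|e_T\|_2\le C\,T^{-\min\{\kappa,\,p/2\}} .
$$

Applying an order-$\nu$ corrector $N$ times in the scheme of [1] gives the exponent $\nu^N(m+1)$. Our gain is
$$
\kappa-\nu^N(m+1)=(m+1-\nu)\sum_{i<N}\nu^i .
$$
Under the moment order $p=2\nu(m+1)$ assumed in [1], Theorem 1 with $N=1$ already gives their $L^2$ rate without localization, and the larger exponent in probability. With $p=2\kappa$ it gives the larger exponent in $L^2$.

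### 4.2 Tracking a recurrent statistic

**Theorem 2 (Dimensions one and two).** Let $n\le2$, let Assumption 2 hold, and suppose $\mathbb E|X_1|^{6\kappa}<\infty$. Then Algorithm 1 with scouts satisfies
$$
\sup_{F\in\mathcal F_m}\|e_T\|_2\le C\,h_T^\kappa\qquad\text{for every }T .
$$

The main step is to show that some scout lies within $O(h_T)$ of $\bar S_T$, in every moment that we need. For $n=2$ this rests on a lower-tail estimate for a weighted occupation time of a planar random walk (Lemma III.1).

### 4.3 Optimality

**Theorem 3 (Lower bound).** Let Assumptions 2 and 3 hold, let $0\le N\le d$, and fix $B$. There are $c_0>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every $(N,\nu,B)$-tracker, some $F\in\mathcal F_m$ satisfies
$$
\mathbb P\bigl(|e_T|\ge c_0h_T^\kappa\bigr)\ge\tfrac14 .
$$
The tracker may know $T$ and the law of the data, and may use unlimited memory and computation. The score can be taken to be the gradient of a strongly convex objective $\mathcal L_S$. If $d\ge\min\{n,3\}$, this objective can also be taken affine in $S$, as an averaged log-likelihood is.

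The proof hides independent random polynomials in cells whose side is a small multiple of $h_T$. With constant probability, the cell that determines $r(S_T)$ has not been examined before step $T$. The last $N$ calls then cannot locate the zero more precisely than order $h_T^\kappa$.

**Corollary 1 (Minimax lag).** Let Assumptions 2 and 3 hold, with $0\le N\le d$ and $B\ge1$. Suppose $X_1$ has $2\kappa$ moments if $n\ge3$, and $6\kappa$ moments if $n\le2$. Then, as $T\to\infty$,
$$
\inf_{(N,\nu,B)\text{-trackers}}\ \sup_{F\in\mathcal F_m}\|e_T\|_2\ \asymp\ h_T^{\,1+m(1+\nu+\dots+\nu^N)} .
$$
If $N\ge1$ and the tracker knows $T$, the same holds for $B=0$.

So, for a known horizon, the rate does not depend on the separation of calls into two phases.

### 4.4 Batch-to-online transfer

Put $\vartheta_*=r(S_*)$ and $\mathcal V_*=Dr(S_*)\,\Xi_*\,Dr(S_*)^\top$.

**Corollary 2 (Transfer).** Under Assumption 2 alone, Algorithm 1 without scouts satisfies, for any $N\ge0$,
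$$
\sqrt T(\vartheta_T-\vartheta_*)\Rightarrow\mathcal N(0,\mathcal V_*),\qquad T\,\mathbb E|\vartheta_T-\vartheta_*|^2\to\operatorname{tr}\mathcal V_* .
$$
If also $\mathbb E|X_1|^{2\kappa}<\infty$, then
$$
\Bigl|\,\mathbb E|\vartheta_T-\vartheta_*|^2-\mathbb E|r(\bar S_T)-\vartheta_*|^2\Bigr|\le C\,T^{-\kappa-1/2}.
$$
With scouts, under the hypotheses of Theorem 2, the right side improves to $CT^{-1/2}h_T^\kappa$.

## 5 Latent linear Gaussian specialization

Consider the model of [1, Section 5], in which $Y_t\sim\mathcal N(0,H\Sigma_*H^\top+R)$, $R\succ0$, and $H$ has full column rank $k$. Let
$$
G=H^\top R^{-1}H,\qquad z_t=H^\top R^{-1}Y_t,\qquad X_t=z_tz_t^\top .
$$
The parameter and the statistic are symmetric $k\times k$ matrices, so $d=n=k(k+1)/2$. With $C_\Sigma=(\Sigma^{-1}+G)^{-1}$ and a $C^\infty$ penalty $\mathcal R$, the score is [1, Propositions II.3 and VI.1]
$$
F(\Sigma,S)=\tfrac12\bigl(\Sigma^{-1}-\Sigma^{-1}(C_\Sigma+C_\Sigma SC_\Sigma)\Sigma^{-1}\bigr)+\nabla\mathcal R(\Sigma).
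$$

Suppose the population objective has a local minimizer $\Sigma_\bullet\succ0$ with positive definite Hessian. By continuity and the implicit function theorem, there are balls $\Theta$ around $\Sigma_\bullet$ and $\mathcal S$ around $S_*$, and a radius $\rho$, for which $F\in\mathcal F_m$ for every $m$, with $L$ depending on $m$. All moments of $X_1$ are finite.

Theorem 1 with $N=\nu=1$ therefore gives lag $O(T^{-(2m+1)})$ for any chosen $m$, at two score evaluations per observation. The scheme implemented in [1] solves two Hessian systems per observation and has lag $O(T^{-2})$. Because we use linear coordinates, no simple-spectrum condition is needed. The penalized case is the relevant one, since without a penalty the zero is explicitly $G^{-1}(S-G)G^{-1}$.

## 6 Discussion and limitations

The optimal lag has two independent ingredients. The dimension of the statistic sets the resolution $h_T$ at which the score can be learned in advance. Smoothness and the correction budget set the exponent $\kappa$.

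The lower bound is a worst-case statement over $\mathcal F_m$, and a particular known model may be easier. For $N>d$ the upper bounds remain valid, but we do not claim that they are optimal.

Our optimality statements count calls. Each model stores $d\binom{d+n+m}{m}$ coefficients, which can far exceed the memory of a matrix-free method. The scouts of Theorem 2 require storing and searching $O(T)$ models. We have not analyzed rounding error, and we report no experiments.

## References

[1] Z. Li and Y. Song. Higher-order equilibrium tracking for EM-compressible online estimation. arXiv:2605.08864, 2026.

[2] O. Cappé and E. Moulines. On-line expectation–maximization algorithm for latent data models. *J. R. Stat. Soc. B* 71, 2009.

[3] R. Frostig, R. Ge, S. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[4] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus and A. Ribeiro. A class of prediction-correction methods for time-varying convex optimization. *IEEE Trans. Signal Process.* 64, 2016.

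[5] T. Kamijima, N. Marumo and A. Takeda. A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798, 2025.

[6] M. Diehl, H. G. Bock and J. P. Schlöder. A real-time iteration scheme for nonlinear optimization in optimal feedback control. *SIAM J. Control Optim.* 43, 2005.

[7] J. Frey, A. Nurkanović and M. Diehl. Advanced-step real-time iterations with four levels: new error bounds and fast implementation in acados. arXiv:2403.07101, 2024.

[8] A. R. Conn, K. Scheinberg and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[9] M. Eldred, A. Giunta and S. Collis. Second-order corrections for surrogate-based optimization with model hierarchies. *AIAA/ISSMO Multidisciplinary Analysis and Optimization Conference*, 2004.

[10] J. F. Traub. *Iterative Methods for the Solution of Equations*. Prentice-Hall, 1964.

[11] S. B. Pope. Computationally efficient implementation of combustion chemistry using in situ adaptive tabulation. *Combust. Theory Model.* 1, 1997.

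[12] P. Conrad, Y. Marzouk, N. Pillai and A. Smith. Accelerating asymptotically exact MCMC for computationally intensive models via local approximations. *J. Amer. Statist. Assoc.* 111, 2016.

[13] Q. Dong, P. Grigas and V. Gupta. Beyond discretization: learning the optimal solution path. *AISTATS*, 2025.

[14] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[15] Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178, 2019.

[16] *Optimal oracle complexity of superfast convex methods*. arXiv:2612.25554, 2026.

[17] M. Menshikov, S. Popov and A. Wade. *Non-homogeneous Random Walks*. Cambridge University Press, 2017.

[18] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

## Related Works

**Online estimation.** Online EM [2] and single-pass competitors of the empirical risk minimizer [3] aim at the leading term of the batch error. The equilibrium formulation, the lag decomposition and the transfer argument are due to Li and Song [1]. Theirs is the best earlier rate for this problem that we know, and we know no earlier minimax lower bound for it.

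**Prediction and correction.** Predictor–corrector methods follow paths that are smooth in time [4], and extrapolating past solutions gives arbitrary order [5]. The path $t\mapsto r(S_t)$ has random increments and lacks that smoothness. The two phases of Definition 2 come from real-time iterations in control [6, 7].

**Surrogate models.** Interpolation bounds such as Lemma I.1 are standard [8]. Adding a Taylor polynomial of the residual is the additive correction of surrogate optimization [9]. That stored information raises the order of an iteration is classical [10]. Local models have been cached along trajectories [11, 12], and whole solution maps have been learned in polynomial bases [13]. Our contribution is the placement rule and the resulting sharp rate.

**Lower bounds and random walks.** Independent bumps in small cells are a standard device of information-based complexity [14]. Revealing one direction per call is familiar from oracle lower bounds in optimization [15], and random polynomial perturbations are used in high dimension in [16]. Lemma III.1 uses the Lyapunov-function method for near-critical walks [17].

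## Appendix I. Local models and the residual corrector

### Lemma I.1 (Interpolation error)

**Claim.** Let $M=(x,c,\sigma,P)$ be a model and $z_0=(x,c)$. For $z\in\mathcal D$ and $0\le a\le m+1$,
$$
\|D^a(F-P)(z)\|\le C(\sigma+|z-z_0|)^{m+1-a}.
$$

**Proof.** Let $P_0$ be the degree-$m$ Taylor polynomial of $F$ at $z_0$. Since $\mathcal D$ is convex, $\|D^a(F-P_0)(z)\|\le L|z-z_0|^{m+1-a}$.

The polynomial $w\mapsto(P-P_0)(z_0+\sigma w)$ has degree at most $m$ and is bounded by $L\sigma^{m+1}$ on $\mathcal Z$. Its coefficients are therefore at most $C\sigma^{m+1}$. For $a\le m$ this gives
$$
\|D^a(P-P_0)(z)\|\le C\sigma^{m+1-a}(1+|z-z_0|/\sigma)^{m-a}=C\sigma(\sigma+|z-z_0|)^{m-a}.
$$
For $a=m+1$ the left side is zero. Adding the two estimates proves the claim. $\square$

### Proposition I.2 (Order of the corrector)

**Claim.** For every model $M$ and every $S\in\mathcal S$,
$$
|\mathrm{Solve}_{N,\nu}(M,S)-r(S)|\le C\min\{1,\Delta(M,S)\}^{\kappa_{N,\nu}} .
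$$

**Proof.** Write $\Delta=\Delta(M,S)$ and $y^\circ=r(S)$. The output lies in the compact set $\Theta$, so we may assume that $\Delta\le1$ is below any fixed positive threshold.

**STEP 1 (local bounds).** Let $\mathcal B=\{y\in\Theta:|y-y^\circ|\le(L/\mu)\Delta\}$. This set is convex, and it contains $x$ because $r$ is $(L/\mu)$-Lipschitz. By Lemma I.1,
$$
\|D^ag\|\le C\Delta^{m+1-a}\quad\text{on }\mathcal B,\qquad 0\le a\le m+1. \tag{I.1}
$$
The same lemma gives $\|J-D_\vartheta F(x,c)\|\le C\Delta^m$. Using also $\|D^2F\|\le L$ and $m\ge1$, we obtain for small $\Delta$
$$
\|J^{-1}\|\le2/\mu,\qquad \|D_\vartheta P(y,S)-J\|\le C\Delta\quad(y\in\mathcal B). \tag{I.2}
$$

**STEP 2 (the inner iteration).** Suppose that, for a constant $A$ and some $2\le k\le\kappa$,
$$
\sup_{\mathcal B}\|D\Phi-J\|\le A\Delta,\qquad|\Phi(y^\circ)|\le A\Delta^k. \tag{I.3}
$$
The projection $\Pi_\Theta$ is nonexpansive and fixes $y^\circ$. One iteration from $y\in\mathcal B$ therefore gives a point $y^+$ with
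$$
|y^+-y^\circ|\le\frac{2A}\mu\bigl(\Delta|y-y^\circ|+\Delta^k\bigr).
$$
If $2A\Delta/\mu\le1/2$, then $y^+\in\mathcal B$. After $\kappa$ iterations, $\mathrm{Root}(\Phi)\in\mathcal B$ and
$$
|\mathrm{Root}(\Phi)-y^\circ|\le\Bigl(\frac{2A\Delta}\mu\Bigr)^{\kappa}\frac L\mu\Delta+\frac{4A}\mu\Delta^k\le C\Delta^k .
$$

**STEP 3 (induction on the calls).** Let $k_i=1+m(1+\nu+\dots+\nu^i)$. Then $k_0=m+1$, $k_N=\kappa$, and
$$
k_i=\nu k_{i-1}+m+1-\nu .
$$
We show that $y_i\in\mathcal B$ and $|y_i-y^\circ|\le C\Delta^{k_i}$.

For $i=0$ we have $P(y^\circ,S)=-g(y^\circ)$. So (I.1) and (I.2) give (I.3) for $\Phi=P(\cdot,S)$ with $k=k_0$.

For $i\ge1$ let $\Phi=P(\cdot,S)+g_i$. Since $y_{i-1}\in\mathcal B$, (I.1) gives, on $\mathcal B$,
$$
\|Dg_i\|\le C\sum_{a=1}^{\nu-1}\Delta^{m+1-a}\Delta^{a-1}\le C\Delta .
$$
Taylor's theorem and (I.1) with $a=\nu$ give
$$
|\Phi(y^\circ)|=|g_i(y^\circ)-g(y^\circ)|\le C\Delta^{m+1-\nu}|y_{i-1}-y^\circ|^\nu\le C\Delta^{k_i}.
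$$
So (I.3) holds with $k=k_i$, and Step 2 completes the induction. $\square$

## Appendix II. Bounded-memory tracking

### Lemma II.1 (Base models)

**Claim.** Let $\varepsilon_j=|b_j-r(\bar S_{t_j})|$ and, for $T\ge4K$, let $\Delta_T=\Delta(M_{j_T},\bar S_T)$. Under Assumption 1,
$$
\|\varepsilon_j\|_p\le C/j,\qquad\|\Delta_T\|_p\le C/T .
$$

**Proof.** The map $F(\cdot,S)$ is $\mu$-strongly monotone and $L$-Lipschitz. Expanding the square shows that $y\mapsto\Pi_\Theta(y-\mu L^{-2}F(y,S))$ contracts $\Theta$ by the factor $q=(1-\mu^2/L^2)^{1/2}$. Its fixed point is $r(S)$. Hence, for $j\ge2$,
$$
\varepsilon_j\le q\bigl(\varepsilon_{j-1}+(L/\mu)|S_{t_j}-S_{t_{j-1}}|\bigr).
$$
Since $\varepsilon_1\le\operatorname{diam}\Theta$ and $\|S_{t_j}-S_{t_{j-1}}\|_p\le C/j$, we get
$$
\|\varepsilon_j\|_p\le C\sum_{i=1}^jq^{j-i}/i\le C/j .
$$
Finally, $T-t_{j_T}<2K$ and $\Delta_T\le\sigma_{j_T}+\varepsilon_{j_T}+|S_T-S_{t_{j_T}}|$. Each term has $L^p$ norm at most $C/T$. $\square$

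### Proof of Theorem 1

For $T<4K$ take $\Delta_T=1$. For $T\ge4K$ the first assertion follows from Proposition I.2 and Lemma II.1. Markov's inequality gives the bound in probability. With $k=\min\{\kappa,p/2\}$ we have $|e_T|\le C\Delta_T^k$, so
$$
\|e_T\|_2\le C\|\Delta_T\|_{2k}^k\le CT^{-k}.\qquad\square
$$

## Appendix III. Scouts in dimensions one and two

Every estimate in this appendix is immediate for bounded $T$ after enlarging $C$. We therefore take $T$ large.

### Lemma III.1 (Weighted planar occupation)

**Claim.** Let $(W_i)$ be a random walk in $\mathbb R^2$ with $W_0=0$, whose i.i.d. increments are centered, have nonsingular covariance, and have a finite sixth moment. Put $I=\lfloor\sqrt T\rfloor$ and
$$
\phi(w)=(1+|w|)^{-3}+\frac{(1+|w|)^{-2}}{\log T},\qquad \Lambda=\sum_{i=0}^I\phi(W_i)\mathbf 1\{|W_i|\le T\}.
$$
Then $\mathbb E(\log T/\Lambda)^k\le C_k$ for every $k>0$.

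**Proof.**

**STEP 1 (normalization).** An invertible linear change of coordinates alters $\phi$ by a bounded factor. For large $T$ it maps the ball of radius $T^{1/8}$ into the ball of radius $T$. We may thus assume identity covariance and prove the claim for
$$
\Lambda'=\sum_{i<\tau\wedge I}\phi(W_i),\qquad\tau=\min\{i:|W_i|>T^{1/8}\}.
$$
Note that $\Lambda'\ge\phi(0)\ge1$.

**STEP 2 (exit time).** Optional stopping for $|W_i|^2-2i$ gives
$$
2\,\mathbb E(\tau\wedge I)=\mathbb E|W_{\tau\wedge I}|^2\le2T^{1/4}+2\,\mathbb E\max_{1\le i\le I}|W_i-W_{i-1}|^2 .
$$
The last expectation is at most $(I\,\mathbb E|W_1|^4)^{1/2}\le CT^{1/4}$. Hence $\mathbb P(\tau>I)\le CT^{-1/4}$.

**STEP 3 (a supermartingale).** Write $\langle w\rangle=(1+|w|^2)^{1/2}$, and let $u(w)=\langle w\rangle^{2\lambda}$ with $0<\lambda\le1$. Differentiation gives
$$
\operatorname{tr}D^2u(w)=4\lambda(1+\lambda|w|^2)\langle w\rangle^{-4}u(w),\qquad\|D^3u(w)\|\le C\lambda\langle w\rangle^{2\lambda-3},
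$$
with $C$ independent of $\lambda$. Also $\langle w+v\rangle^{2\lambda-3}\le C\langle w\rangle^{2\lambda-3}\langle v\rangle^3$. Taylor's theorem and the sixth moment now yield
$$
\mathbb E\,u(w+W_1)\le u(w)\bigl(1+C\lambda^2\langle w\rangle^{-2}+C\lambda\langle w\rangle^{-3}\bigr).
$$
Take $\lambda=a/\log T$ with $1\le a\le\log T$. The factor in parentheses is then at most $\exp(C_1a^2\phi(w)/\log T)$, for a constant $C_1\ge1$ independent of $a$ and $T$. Hence
$$
H_i=u(W_i)\exp\Bigl(-\frac{C_1a^2}{\log T}\sum_{l<i}\phi(W_l)\Bigr)
$$
is a nonnegative supermartingale with $H_0=1$.

**STEP 4 (lower tail).** Let $8C_1\le y\le\log T$ and choose $a=y/(8C_1)$. On the event $\{\tau\le I,\ \Lambda'\le(\log T)/y\}$ we have $u(W_\tau)\ge e^{a/4}$, and so
$$
H_{\tau\wedge I}\ge\exp(a/4-C_1a^2/y)=e^{a/8}.
$$
By optional stopping and Markov's inequality, this event has probability at most $e^{-y/(64C_1)}$. Since $\log T/\Lambda'\le\log T$ always, integrating the tail gives
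$$
\mathbb E(\log T/\Lambda')^k\le C_k+(\log T)^k\,\mathbb P(\tau>I),
$$
which is bounded by Step 2. $\square$

### Proposition III.2 (Distance to the nearest scout)

**Claim.** Under the hypotheses of Theorem 2, $\|\min\{\varrho_T,1/T\}\|_{3\kappa}\le Ch_T$.

**Proof.** Projection onto $\mathcal S$ is nonexpansive, and the $\xi_j$ are independent given the data $X$. Hence
$$
\mathbb P(\varrho_T>x\mid X)\le\exp\Bigl(-\sum_{j\in\mathcal J_T}\mathbb P\bigl(|\xi_j-(S_T-S_{t_j})|\le x\mid X\bigr)\Bigr). \tag{III.1}
$$
Suppose the sum is at least $(x/\ell)^n$ for $0<x\le1/T$, where $\ell$ is a function of the data. Integrating the tail gives $\mathbb E[\min\{\varrho_T,1/T\}^{3\kappa}\mid X]\le C\ell^{3\kappa}$. So it suffices to find such an $\ell$ with $\|\ell\|_{3\kappa}\le Ch_T$.

By the Doob and Rosenthal inequalities,
$$
V_T:=\sqrt T\max_{T/2\le t\le T}|S_t-S_*|\quad\text{satisfies}\quad\|V_T\|_{6\kappa}\le C. \tag{III.2}
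$$

**STEP 1 ($n=1$).** The $j$-th event in (III.1) asks a standard Cauchy variable to fall in an interval of length $2x\sqrt{t_j}$ inside $[-1-2V_T,\,1+2V_T]$. Its probability is at least $C^{-1}x\sqrt T(1+V_T)^{-2}$. Since $|\mathcal J_T|\ge T/C$, we can take
$$
\ell=CT^{-3/2}(1+V_T)^2 ,
$$
and (III.2) gives the required bound.

**STEP 2 ($n=2$, reversing time).** For $0\le i\le I=\lfloor\sqrt T\rfloor$ put
$$
T_i=t_{j_T}-iK,\qquad W_i=\sum_{T_i<u\le T_0}(X_u-S_*).
$$
Each $T_i$ equals $t_j$ for some $j\in\mathcal J_T$, and $T-T_i\le3K\sqrt T$. The sequence $(W_i)_{i\le I}$ is the initial segment of a walk as in Lemma III.1, whose law does not depend on $T$. The identity $T_i(S_T-S_{T_i})=\sum_{T_i<u\le T}(X_u-S_T)$ gives
$$
|T_i(S_T-S_{T_i})-W_i|\le Z:=\sum_{T_0<u\le T}|X_u-S_*|+3KV_T .
$$
The sum defining $Z$ has fewer than $2K$ terms, so $\|Z\|_{6\kappa}\le C$.

**STEP 3 ($n=2$, summing the densities).** The unnormalized density defining $\varphi_t$ has integral at most $3\pi$. For $T/2\le t\le T$ and $|w|\le T$ we have $(1+|w|)^{-1/\log t}\ge e^{-2}$. Since $1+|w+v|\le(1+|w|)(1+|v|)$, it follows that
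$$
\varphi_t(w+v)\ge C^{-1}(1+|v|)^{-3}\phi(w)\qquad(|w|\le T,\ v\in\mathbb R^2).
$$
For $t_j=T_i$, the event in (III.1) asks $t_j\xi_j$ to fall in a disc of radius $T_ix\in[Tx/2,1]$. Every point of this disc is within $Z+1$ of $W_i$. The sum in (III.1) is therefore at least $C^{-1}(Tx)^2(1+Z)^{-3}\Lambda$, and we can take
$$
\ell=CT^{-1}(1+Z)^{3/2}\Lambda^{-1/2}.
$$
By Hölder's inequality and Lemma III.1,
$$
\|\ell\|_{3\kappa}\le CT^{-1}\|(1+Z)^{3/2}\|_{4\kappa}\|\Lambda^{-1/2}\|_{12\kappa}\le\frac C{T\sqrt{\log T}}.\qquad\square
$$

### Proof of Theorem 2

Let $\Delta_T'$ be the misfit at $\bar S_T$ of the selected model. By Proposition I.2 it suffices to show that $\|\Delta_T'\|_{2\kappa}\le Ch_T$. Lemma II.1 applies with $p=6\kappa$.

**STEP 1 (a scout is selected).** Put
$$
A_T=T^{-1}+\max_{j\in\mathcal J_T}\varepsilon_j+T^{-1/2}V_T .
$$
The maximum has $L^p$ norm at most $CT^{1/p-1}$. With (III.2), this gives $\|A_T\|_{6\kappa}\le CT^{-1/2}$.

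If scout $j$ is selected, then $|c_j-\bar S_{t_j}|\le T^{-1}+|S_T-S_{t_j}|$, so $\Delta(M_j,c_j)\le CA_T$. Since $\kappa_{1,1}=2m+1\ge3$, Proposition I.2 gives $|x_j-r(c_j)|\le CA_T^3$. Hence, on $\{\varrho_T\le1/T\}$,
$$
\Delta_T'\le4h_T+CA_T^3+\min\{\varrho_T,1/T\}.
$$
We have $\|A_T^3\|_{2\kappa}\le CT^{-3/2}\le Ch_T$. By Proposition III.2, the whole right side has $L^{2\kappa}$ norm at most $Ch_T$.

**STEP 2 (the base model is selected).** On $\{\varrho_T>1/T\}$ we have $\Delta_T'=\Delta_T$. Hölder's and Markov's inequalities give
$$
\|\Delta_T\mathbf 1\{\varrho_T>1/T\}\|_{2\kappa}\le\|\Delta_T\|_{6\kappa}\,\mathbb P(\varrho_T>1/T)^{1/(3\kappa)}\le\frac CT\cdot T\,\|\min\{\varrho_T,1/T\}\|_{3\kappa}\le Ch_T .\qquad\square
$$

## Appendix IV. The lower bound

Let $\mathcal P$ be the space of real polynomials on $\mathbb R^d$ of degree at most $\nu+1$, with the Euclidean norm on coefficients. Let $\mathcal P_1$ be its closed unit ball. Write $Q_k=[-\frac12,\frac12]^k$.

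### Lemma IV.1 (Locating a zero in one cell)

**Claim.** Fix $\beta\in(0,\frac12)$ and $0\le N\le d$. There are $\delta_0,\eta\in(0,1]$ such that the following holds for all $0<\delta\le\delta_0$ and $w\in[-\beta,\beta]^d$.

For $f\in\mathcal P_1$, the equation $y=w+\delta\nabla f(y)$ has a unique solution $y(f)\in Q_d$. Suppose a deterministic strategy adaptively chooses $y_1,\dots,y_N\in Q_d$, learns all derivatives of $f$ of order at most $\nu$ at each point, and outputs $\hat y$. If $f$ is uniform on $\mathcal P_1$, then
$$
\mathbb P\bigl(|\hat y-y(f)|>(\eta\delta)^\omega\bigr)\ge\tfrac12 .
$$

**Proof.** Choose $\delta_0\le1/(4\nu)$ so small that, for every $f\in\mathcal P_1$, the map $y\mapsto w+\delta\nabla f(y)$ sends $Q_d$ into itself and is $\frac15$-Lipschitz there. This gives existence and uniqueness.

**STEP 1 (perturbing the polynomial).** Let $f$ and $f'=f+t\psi$ lie in $\mathcal P_1$, with solutions $y$ and $y'$. Then
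$$
y'-y=\delta t\nabla\psi(y)+\delta\bigl(\nabla f'(y')-\nabla f'(y)\bigr).
$$
The last term has norm at most $\frac15|y'-y|$. Therefore
$$
|y'-y-\delta t\nabla\psi(y)|\le\tfrac14\delta|t|\,|\nabla\psi(y)|. \tag{IV.1}
$$

**STEP 2 (a chain of events).** For $1\le i\le N$, the points $y_1,\dots,y_i$ lie in a hyperplane, because $i\le d$. Choose, as a measurable function of these points, an affine function $\ell_i$ that vanishes at all of them and has unit gradient $u_i$. Its coefficients are bounded in terms of $d$. Define
$$
Z_i=|\ell_i(y(f))|\quad(1\le i\le N),\qquad Z_{N+1}=|\hat y-y(f)| .
$$
Set $a_1=\eta\delta$ and $a_{i+1}=\eta\delta a_i^\nu$, so that $a_{N+1}=(\eta\delta)^\omega$. The set $\{f\in\mathcal P_1:Z_{N+1}\le a_{N+1}\}$ is covered by
$$
E_0=\{f\in\mathcal P_1:Z_1\le a_1\},\qquad E_i=\{f\in\mathcal P_1:Z_i>a_i,\ Z_{i+1}\le a_{i+1}\}\quad(1\le i\le N).
$$

**STEP 3 (an unobserved direction).** For $N\ge1$ put
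$$
\psi_0=\ell_1,\qquad\psi_i=\ell_i^\nu\ell_{i+1}\quad(1\le i<N),\qquad\psi_N=\ell_N^{\nu+1}.
$$
For $N=0$ let $\psi_0$ be the first coordinate function. Each $\psi_i$ is a nonzero element of $\mathcal P$ of norm at most $C$, and it is determined by the first $i$ answers.

For $i\ge1$, $\psi_i$ is a product of $\nu+1$ affine functions that vanish at $y_1,\dots,y_i$. Its derivatives of order at most $\nu$ vanish at those points. So adding $t\psi_i$ to $f$ changes neither the first $i$ answers nor the next query or output.

We claim that
$$
f\in E_i\ \text{ and }\ f+t\psi_i\in E_i\quad\Longrightarrow\quad|t|\le6\eta. \tag{IV.2}
$$
Let $y,y'$ be the two solutions. There are three cases.

*Case $i=0$.* By (IV.1), $\frac34\delta|t|\le|\psi_0(y')-\psi_0(y)|\le2a_1$. Hence $|t|\le3\eta$.

*Case $1\le i<N$.* At $y$,
$$
\nabla\psi_i=\ell_i^\nu\Bigl(u_{i+1}+\nu\frac{\ell_{i+1}}{\ell_i}u_i\Bigr),\qquad\nu\Bigl|\frac{\ell_{i+1}}{\ell_i}\Bigr|\le\nu\frac{a_{i+1}}{a_i}\le\nu\delta\le\frac14 .
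$$
Thus $|\langle u_{i+1},\nabla\psi_i(y)\rangle|\ge\frac34|\ell_i(y)|^\nu$ and $|\nabla\psi_i(y)|\le\frac54|\ell_i(y)|^\nu$. By (IV.1),
$$
2a_{i+1}\ge|\ell_{i+1}(y')-\ell_{i+1}(y)|\ge\Bigl(\frac34-\frac5{16}\Bigr)\delta|t|a_i^\nu .
$$
Hence $|t|\le6\eta$.

*Case $i=N\ge1$.* Here $|\nabla\psi_N(y)|\ge a_N^\nu$. By (IV.1), $2a_{N+1}\ge|y'-y|\ge\frac34\delta|t|a_N^\nu$. Hence $|t|\le3\eta$.

**STEP 4 (volume).** Extend the strategy measurably to all possible answers, and give $f$ the standard Gaussian law on $\mathcal P$. After adaptively chosen linear measurements, the component of $f$ in their common kernel is conditionally standard Gaussian on that kernel. This follows by induction from the independence of orthogonal components.

Condition on the first $i$ answers and on the component of $f$ orthogonal to $\psi_i$. Since $\psi_i$ lies in the kernel, its coefficient is Gaussian with variance $\|\psi_i\|^{-2}$, so its density is at most $C$. By (IV.2), the coefficients for which $f\in E_i$ form a set of diameter at most $6\eta$. Hence $E_i$ has Gaussian measure at most $C\eta$.

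The uniform law on $\mathcal P_1$ has bounded density with respect to the Gaussian law. Under the uniform law we therefore have $\mathbb P(\bigcup_iE_i)\le C\eta$, with $C$ independent of $\delta$, $w$, $\eta$ and the strategy. Choose $\eta$ so that this is at most $\frac12$. $\square$

### Lemma IV.2 (Guessing the terminal cell)

**Claim.** Let $\mathcal Q_l(\epsilon)=\sup_x\mathbb P(X_1+\dots+X_l\in x+\epsilon Q_n)$. Under Assumptions 2 and 3,
$$
\lim_{\theta\downarrow0}\ \sup_{T\ge1}\ \sum_{l=1}^T\mathcal Q_l\bigl(\theta\,\Gamma_n(T)^{-1/n}\bigr)=0 .
$$

**Proof.** We use Esseen's concentration inequality [18, Lemma 7.17]: every random vector $Z\in\mathbb R^n$ satisfies, for all $\epsilon>0$,
$$
\sup_x\mathbb P(Z\in x+\epsilon Q_n)\le C_n\,\epsilon^n\int_{|u|\le1/\epsilon}\bigl|\mathbb E e^{\mathrm i\langle u,Z\rangle}\bigr|\,du .
$$
Let $\zeta(u)=|\mathbb Ee^{\mathrm i\langle u,X_1\rangle}|$. Since $\Xi_*$ is nonsingular, $\zeta(u)\le e^{-|u|^2/C}$ on some ball around $0$. By Assumption 3, a power of $\zeta$ is the modulus of the Fourier transform of a density. So $\zeta<1$ away from $0$ and $\zeta\to0$ at infinity, which gives $\zeta\le q_0<1$ outside that ball. Consequently
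$$
\mathcal Q_l(\epsilon)\le C\epsilon^nl^{-n/2}+Cq_0^l .
$$
Independence also gives $\mathcal Q_l\le\mathcal Q_1$. Since $\Gamma_n(T)\ge1$, for any $l_0$ the sum in the claim is at most
$$
l_0\mathcal Q_1(\theta)+C\theta^n+Cq_0^{l_0}.
$$
Assumption 3 implies that $X_1$ has no atoms, so $\mathcal Q_1(\theta)\to0$. Let $\theta\downarrow0$ and then $l_0\to\infty$. $\square$

### Proof of Theorem 3

Translate the parameter so that $0\in\operatorname{int}\Theta$, and put $\mu_0=(\mu+L)/2$. Choose $\beta<\frac12$ with $(2\beta)^{\max\{n,d\}}\ge\frac78$. Let $\chi_k$ be a smooth function, compactly supported in the interior of $Q_k$, that equals $1$ on a neighborhood of $[-\beta,\beta]^k$. Put $h=\theta h_T$. The constants $\theta,\gamma\in(0,1]$ are fixed below, independently of $T$ and of the tracker.

**STEP 1 (random objectives).** Let $U$ be uniform on $[0,1]^n$. Partition $\mathbb R^n$ into half-open cubic cells of side $h$ with centers $c\in h(\mathbb Z^n+U)$. Attach to the cells independent uniform elements $f_c$ of $\mathcal P_1$. The shift, these polynomials, the data and the tracker's random seed are mutually independent. Define $F=\nabla_\vartheta\mathcal L_S$, where
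$$
\mathcal L_S(\vartheta)=\mu_0\Bigl[\tfrac12|\vartheta|^2-\gamma h^{m+2}\sum_c\chi_n\Bigl(\frac{S-c}h\Bigr)(\chi_df_c)\Bigl(\frac\vartheta h\Bigr)\Bigr].
$$
The summands have disjoint supports. So for $0\le a\le m+1$, the order-$a$ derivative of $F-\mu_0\vartheta$ is bounded by $C\gamma h^{m+1-a}$. Fix $\gamma$ small enough that the inequalities of Definition 1 hold and that $\vartheta\mapsto\vartheta-F(\vartheta,S)/\mu_0$ is a contraction of $\mathbb R^d$. Its fixed point has norm at most $Ch^{m+1}$ and lies in $\Theta$ for large $T$. Thus every realization belongs to $\mathcal F_m$.

**STEP 2 (what a call reveals).** Label a call to $F$ at $(\vartheta,S)$, or to $r$ at $S$, by the cell containing $S$. Let $c^*$ be the cell containing $S_T$. Say that $S_T$ is *central* if $(S_T-c^*)/h\in[-\beta,\beta]^n$. For large $T$ the construction has three properties.

- (a) The answer to a call with label $c$ depends on the random polynomials only through $f_c$.
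- (b) For a correction call, it depends on $f_c$ only through the derivatives of order at most $\nu$ at one point of $Q_d$, which is determined by the call.
- (c) If $S_T\in\mathcal S$ is central, then $r(S_T)=h\,y(f_{c^*})$, where $y(\cdot)$ is the solution in Lemma IV.1 with $w=0$ and $\delta=\gamma h^m$.

Property (c) holds because $y(f_{c^*})=w+O(\delta)$ lies in the interior of $\{\chi_d=1\}$.

**STEP 3 (the target cell is often untouched).** The label of a call at step $t<T$ is determined by variables independent of $X_{t+1},\dots,X_T$. It can equal $c^*$ only if $X_{t+1}+\dots+X_T$ falls in a cube of side $Th$ determined by those variables. Hence
$$
\mathbb P(\text{some call before step }T\text{ has label }c^*)\le(N+B)\sum_{l=1}^T\mathcal Q_l(Th).
$$
By Lemma IV.2 we can fix $\theta$ so that this is at most $\frac18$ for all $T$.

The random shift makes $S_T$ central with probability at least $\frac78$. For large $T$, $\mathbb P(S_T\notin\mathcal S)\le\frac14$. So the event
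$$
\mathcal A=\{S_T\in\mathcal S,\ S_T\text{ is central, and no call before step }T\text{ has label }c^*\}
$$
has probability at least $\frac12$.

**STEP 4 (reduction to one cell).** Condition on the data, the shift and the seed, which determine $c^*$. Condition also on all $f_c$ with $c\ne c^*$. The polynomial $f_{c^*}$ is still uniform on $\mathcal P_1$.

By (a), the run up to and including the choice of the first call labeled $c^*$ does not depend on $f_{c^*}$. So $\mathcal A$ is determined by the conditioning. On $\mathcal A$, (a) and (b) show that step $T$ can be simulated by a strategy as in Lemma IV.1, padded with unused queries if necessary. By (c), with conditional probability at least $\frac12$,
$$
|e_T|>h(\eta\gamma h^m)^\omega=(\eta\gamma)^\omega\theta^\kappa h_T^\kappa=:c_0h_T^\kappa .
$$
This event has overall probability at least $\frac14$. By Fubini's theorem, the same holds for some fixed realization of $U$ and $(f_c)$.

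**STEP 5 (objectives affine in the statistic).** Suppose $k:=\min\{n,3\}\le d$. Define
$$
AS=\alpha(S^{(1)},\dots,S^{(k)},0,\dots,0)\in\mathbb R^d,
$$
with $\alpha>0$ so small that $A\mathcal S\subset\operatorname{int}\Theta$ and $\mu_0\sqrt{1+\alpha^2}<L$. Now place the randomly shifted cells of side $h$ in $\mathbb R^d$, and set
$$
\mathcal L_S(\vartheta)=\mu_0\Bigl[\tfrac12|\vartheta|^2-\langle\vartheta,AS\rangle-\gamma h^{m+2}\sum_c(\chi_df_c)\Bigl(\frac{\vartheta-c}h\Bigr)\Bigr].
$$
The estimates of Step 1 give $|r(S)-AS|\le Ch^{m+1}$ and $F\in\mathcal F_m$, for small $\gamma$ and large $T$.

The zero $r(S)$ lies in the cell $c$ containing $AS$. To see this, keep only the summand of $c$ and solve the resulting score equation by contraction. If the solution were outside that cell, the summand would vanish near it and the solution would equal $AS$, a contradiction. Inside the cell all other summands vanish, so the solution is $r(S)$.

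Label a call to $F$ at $(\vartheta,S)$ by the cell of $\vartheta$, and a call to $r$ at $S$ by the cell of $AS$. Let $c^*$ be the cell of $AS_T$, and call $S_T$ central if $w:=(AS_T-c^*)/h\in[-\beta,\beta]^d$. The derivatives of $r$ at $S$ are determined by those of $F$ at $(r(S),S)$, so (a) holds. Property (b) is unchanged. Property (c) holds in the form $r(S_T)=c^*+h\,y(f_{c^*})$, with this $w$.

A given cell can equal $c^*$ only if the first $k$ coordinates of $TS_T$ lie in a given cube of side
$$
Th/\alpha\le C\theta\,\Gamma_k(T)^{-1/k}.
$$
These coordinates inherit the nonsingular covariance and the density condition, so Lemma IV.2 applies to them in dimension $k$. Steps 3 and 4 now give the same conclusion. $\square$

## Appendix V. The minimax rate and transfer

### Proof of Corollary 1

The lower bound follows from Theorem 3. The upper bound is Theorem 1 with $p=2\kappa$ for $n\ge3$, and Theorem 2 for $n\le2$.

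The preparation phase of Algorithm 1 never uses earlier reports. If $T$ is known and $N\ge1$, we may therefore skip the corrections at all steps $t<T$ and obtain each preparation value from a correction call at the same step. This gives the same $\vartheta_T$ with $B=0$. $\square$

### Proof of Corollary 2

We follow the transfer argument of [1], using uniform integrability in place of a fourth moment.

By the implicit function theorem, $r\circ\Pi_{\mathcal S}$ is differentiable at $S_*$. The delta method gives
$$
\sqrt T\bigl(r(\bar S_T)-\vartheta_*\bigr)\Rightarrow\mathcal N(0,\mathcal V_*).
$$
The nonnegative variables $T|S_T-S_*|^2$ converge in law, and their means equal the mean of the limit. They are therefore uniformly integrable. Since $|r(\bar S_T)-\vartheta_*|\le(L/\mu)|S_T-S_*|$, it follows that $T\,\mathbb E|r(\bar S_T)-\vartheta_*|^2\to\operatorname{tr}\mathcal V_*$.

Theorem 1 with $p=2$ gives $\|e_T\|_2\le C/T$, so Slutsky's theorem transfers the limit law. By the Cauchy–Schwarz inequality,
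$$
\Bigl|\,\mathbb E|\vartheta_T-\vartheta_*|^2-\mathbb E|r(\bar S_T)-\vartheta_*|^2\Bigr|\le CT^{-1/2}\|e_T\|_2+\|e_T\|_2^2 .
$$
With $\|e_T\|_2\le C/T$, this transfers the risk constant. Inserting Theorem 1 with $p=2\kappa$, or Theorem 2, gives the remaining bounds. $\square$
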